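\documentclass[10pt]{article}
\usepackage{amsmath, amssymb, float, algorithmic, algorithm}
\usepackage{latexsym,amsfonts}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{\Large {\bf Near-optimal acceleration from logarithmic barrier gradients alone for inequality constrained convex optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{center}
\begin{minipage}{4.7in}
{\bf Abstract.}
This paper determines, up to logarithmic factors, how fast a smooth convex problem with $m$ nonlinear inequality constraints can be solved by a method that sees nothing but the value and the gradient of its logarithmic barrier function. The curvature of this function is unbounded, and its stiff directions rotate with the constraints. We first show that, along suitable descent sequences, the barrier function is as smooth as the original data outside one subspace of dimension $\tilde O(m)$. We then construct a deterministic method that returns a strictly feasible $\eps$-solution after $\tilde O(m+\sqrt{L/\eps})$ barrier evaluations, in any dimension, where $L$ is the smoothness constant of the normalized data. For an $m_f$-strongly convex objective, $\tilde O(m+\sqrt{L/m_f})$ evaluations suffice. Finally, we prove a matching lower bound in the convex case, and we show that the complexity becomes $\tilde\Theta(m+\sqrt{mL/\eps})$ if each call returns all the constraint values but only one constraint gradient. Thus the barrier saves a factor $\sqrt m$ over subgradients of an exact penalty.
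\\ \ \\
{\bf Key Words:}
Inequality constrained convex optimization; Logarithmic barrier; Accelerated method; Bregman divergence; Oracle complexity.
\end{minipage}
\end{center}

\section{Introduction}
Convex problems with inequality constraints appear throughout statistics, engineering and machine learning. One of the oldest ways to solve them is to absorb the constraints into a logarithmic barrier and to pass the resulting function to a method for unconstrained minimization (see Fiacco and McCormick \cite{FM} and Boyd and Vandenberghe \cite{BV}). When that method is Newton's, there is a rich complexity theory, with self-concordance \cite{NN} and without it \cite{HH}. For large problems one would rather use gradients, and one would like to keep the $O(1/k^2)$ rate that Nesterov \cite{N83} obtained for unconstrained problems.

Su et al. \cite{SBC} and Wibisono et al. \cite{WWJ} explained this rate through differential equations. Liu et al. \cite{LHLL} applied their approach to the barrier function
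$$\Phi(x)=f(x)-\frac1c\sum_{i=1}^m\log(s-g_i(x))$$
of an objective $f$ and constraints $g_i$, with $c\to\infty$ and $s\to0$. They derived two accelerated schemes whose updates are driven by $\nabla\Phi$ alone. The first is implicit, and the cost of its steps is not estimated. The second is explicit, and its analysis uses a fixed smoothness constant $L_\Phi$ for $\Phi$. In general no such constant is uniform in $c$. Already for $f(x)=x+x^2/2$ and $g_1(x)=-x$, the second derivative of $\Phi$ at its minimizer is of order $c$. Since accuracy $\eps$ calls for $c\approx m/\eps$, the usual estimate $\sqrt{L_\Phi/\eps}$ is of order $1/\eps$ rather than $1/\sqrt\eps$. Other results on barrier gradients do not close this gap. Usmanova et al. \cite{UAKK} proved a bound of $\tilde O(\eps^{-2})$ gradient steps for convex problems. Vladu \cite{Vl} obtained a logarithmic dependence on $\eps$ for strongly self-concordant barriers, with a number of gradients that grows polynomially with the dimension.

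Faster methods are known when the constraints can be handled individually. Zhang and Lan \cite{ZL} reached $O(1/\sqrt\eps)$ iterations by using all $m$ constraint gradients in each of them. Xu \cite{Xu} reached $\tilde O(m/\sqrt\eps)$ first-order evaluations by a cutting plane method in the multipliers. Fomin and Gasnikov \cite{FG} showed that accurate inner solves can be avoided in saddle point problems with a low-dimensional block. For bilinear games, Karmarkar et al. \cite{KOS} obtained near-optimal bounds by learning a low-rank model of the matrix from two-sided products. Further accelerated dynamics and algorithms for inequality constraints were given by He \cite{He1,He2} and by Gao and Mart\'inez \cite{GM}. All of these methods read the separate constraint values or choose their own multipliers. As far as we know, it has remained open whether the barrier function alone carries enough information for acceleration, and at what price in $m$.

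We answer this question for the inequality constrained convex optimization problem
\begin{align}
f^*=\min_{x\in\R^n} f(x), \;\; \mbox{s.t.}\;g_i(x)\leq 0, \;\forall i\in I:=\{1,\dots,m\}. \label{P}
\end{align}
Here $f$ and the $g_i$ are convex with $L$-Lipschitz gradients, the feasible set is bounded, and a Slater point is known; the normalization is given in Assumption \ref{a:1}. The notation $\tilde O$ hides powers of a logarithm that does not involve $n$. The main results are the following.
\begin{itemize}
\item A deterministic method finds a strictly feasible $\eps$-solution from $\tilde O(m+\sqrt{L/\eps})$ values and gradients of the barrier function (Theorem \ref{thm:main}). It is never given an individual constraint value or gradient. If $f$ is $m_f$-strongly convex, as in \cite{LHLL}, the bound is $\tilde O(m+\sqrt{L/m_f})$, which is polylogarithmic in $1/\eps$.
\item The convex bound is optimal up to logarithms among deterministic methods, however they choose $c$ and $s$ (Theorem \ref{thm:lower}).
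\item If each call returns all the constraint values and one constraint gradient, the deterministic complexity is $\tilde\Theta(m+\sqrt{mL/\eps})$ (Corollary \ref{cor:single} and Theorem \ref{thm:lower}). The upper bound holds for any maximum of $m$ smooth convex functions given by an ordinary subgradient oracle. Lin and Zhang \cite{LZ} studied a differently defined class of piecewise smooth functions, with bounds in which, to our knowledge, the smooth rate is multiplied by the number of pieces.
\end{itemize}

The proof rests on the Bregman divergence of $\Phi$, which appears as a discarded dissipation term in the Lyapunov computation of \cite{LHLL}. We show that whenever the gradient or the residual of one constraint changes appreciably, this divergence is charged about $1/c$. A decrease of $\Phi$ by $O(m/c)$ can pay for only $\tilde O(m)$ such events. Hence all the stiffness met on the way lies in one subspace of dimension $\tilde O(m)$. The method does not know this subspace. It combines a variable metric with a cutting plane scheme that pays only for the dimension of the subspace.

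Several tools are borrowed. Acceleration through low-dimensional searches goes back to Nemirovski \cite{Nem}; see also \cite{NZ}. The center of gravity method is due to Levin \cite{Le} and Newman \cite{Nw}, and centroids of log-concave priors were used in learning theory by Gilad-Bachrach et al. \cite{GNT}. A metric built from gradient differences is the idea of Shor's $r$-algorithm \cite{Sh}, and we analyze it with the determinant potential of online learning \cite{CCG}. Comparing iterates along dyadic intervals is familiar from robust interior point methods \cite{LeV}, and a related multi-point device is used in \cite{KOS}.

Section 2 states the assumptions and the oracles. Section 3 studies the Bregman divergence of the barrier function. Section 4 presents the algorithms and their complexity, Section 5 proves the lower bounds, and Section 6 concludes.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\aff$ for the affine hull, and $\|v\|_H^2=\langle v,Hv\rangle$ for a positive definite matrix $H$. The Bregman divergence of a differentiable convex function $\varphi$ is
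$$V_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle .$$
If $\varphi$ is convex on $\R^n$ with an $L$-Lipschitz gradient, then \cite[Theorem 2.1.5]{N04}
\begin{align}
\|\nabla\varphi(y)-\nabla\varphi(x)\|^2\le 2L\,V_\varphi(y,x),\quad\forall x,y\in\R^n. \label{coco}
\end{align}

\begin{assumption}\label{a:1}
\normalfont
Constants $L,G\ge1$ and a point $\bar x$ are known such that
\begin{itemize}
\item[(i)] $f$ and all $g_i$ are convex on $\R^n$ and have $L$-Lipschitz gradients;
\item[(ii)] the feasible set has diameter at most $1$, and $\|\nabla f\|\le G$ and $\|\nabla g_i\|\le G$ on it;
\item[(iii)] $g_i(\bar x)\le-1$ for all $i\in I$, and $f(\bar x)-f^*\le1$.
\end{itemize}
\end{assumption}

\begin{remark}
\normalfont
The constants equal to $1$ only fix the units. Suppose that the diameter is at most $D$, that $f(\bar x)-f^*\le\Gamma$ and $g_i(\bar x)\le-\sigma_i<0$, and that the smoothness constants are $L_f$ and $L_i$. Divide $x$ by $D$, $f$ by $\Gamma$ and $g_i$ by $\sigma_i$. The last operation changes the barrier by a constant. The ratio $L/\eps$ in our bounds then reads
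$$\frac1\eps\max\Big\{\Gamma,\;D^2L_f,\;D^2\max_{i\in I}\frac{\Gamma}{\sigma_i}L_i\Big\},$$
where $\Gamma/\sigma_i$ is the usual Slater bound on the $i$-th multiplier. A ball or a polytope restricting $x$ is counted among the constraints.
\end{remark}

Assumption \ref{a:1} is in force from now on. Let $x^*$ be a minimizer of (\ref{P}). For $\eps\in(0,1)$, an \emph{$\eps$-solution} is a feasible point $x$ with $f(x)-f^*\le\eps$. We put
$$\ell:=\log(8mLG/\eps),$$
and all constants hidden in $O(\cdot)$ are absolute.

Let $r_i(x):=-g_i(x)$ and $K:=\{x:r_i(x)>0,\ \forall i\in I\}$. For $\mu=1/c>0$ and $x\in K$, define
$$\Phi_\mu(x):=f(x)-\mu\sum_{i\in I}\log r_i(x),\qquad \lambda_i(x):=\frac{\mu}{r_i(x)},$$
so that $\nabla\Phi_\mu=\nabla f+\sum_i\lambda_i\nabla g_i$. The function $\Phi_\mu$ is convex and attains its minimum $\Phi_\mu^*$ in $K$. We omit the subscript when $\mu$ is fixed. By the convexity of $f$ and $g_i$,
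\begin{align}
\langle\nabla\Phi(x),y-x\rangle\le f(y)-f(x)+m\mu-\sum_{i\in I}\lambda_i(x)r_i(y),\quad\forall x,y\in K. \label{basic}
\end{align}

We compare two ways of accessing the problem.
\begin{itemize}
\item The \emph{barrier oracle} receives $(x,\mu)$. It returns $\Phi_\mu(x)$ and $\nabla\Phi_\mu(x)$ if $x\in K$, and only the symbol $+\infty$ otherwise.
\item The \emph{single-constraint oracle} receives $x$ and returns $f(x)$, $\nabla f(x)$ and $g_1(x),\dots,g_m(x)$. It then returns $\nabla g_i(x)$ for one index $i$ chosen by the method.
\end{itemize}
With reverse-mode differentiation, either call costs a constant multiple of one evaluation of $(f,g_1,\dots,g_m)$. As in \cite{NY}, we count oracle calls and do not count the other operations.

The first lemma relates barrier problems with different parameters to (\ref{P}).

\begin{lemma}\label{lem:gap}
\normalfont
If $x\in K$ and $\Phi_\mu(x)-\Phi_\mu^*\le m\mu$, then
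$$f(x)-f^*\le4m\mu,\qquad \Phi_{\mu/2}(x)-\Phi_{\mu/2}^*\le\frac{5m\mu}{2}.$$
Moreover, $\Phi_{1/m}(\bar x)-\Phi_{1/m}^*\le1+\log(1+G)$.
\end{lemma}
Proof. The point $y=(x+x^*)/2$ satisfies $r_i(y)\ge r_i(x)/2$. Hence
$$-m\mu\le\Phi_\mu(y)-\Phi_\mu(x)\le-\tfrac12(f(x)-f^*)+m\mu\log2,$$
which gives the first bound. The second follows from $\Phi_{\mu/2}=(\Phi_\mu+f)/2$. For the last, every $y\in K$ satisfies $f(\bar x)-f(y)\le1$ and $r_i(y)\le r_i(\bar x)+G\le(1+G)r_i(\bar x)$. \hfill$\Box$

\medskip
We shall also need Gr\"unbaum's inequality for log-concave measures.

\begin{lemma}\label{lem:grun}
\normalfont \cite[Lemma 5.12]{LV}
For a probability measure with a log-concave density on $\R^n$, every closed half-space containing its mean has measure at least $1/e$.
\end{lemma}

\section{The Bregman Divergence of the Barrier Function}
In this section $\mu$ is fixed. We find a substitute for (\ref{coco}) that holds for $\Phi$ with a constant independent of $\mu$.

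\subsection{A Decomposition over the Constraints}
For $x,y\in K$, let
$$\rho_i(x):=\sqrt{2Lr_i(x)},\qquad 
\theta_i(y,x):=\frac{V_{g_i}(y,x)}{r_i(x)}+\frac{r_i(y)}{r_i(x)}-1-\log\frac{r_i(y)}{r_i(x)}\ge0 .$$

\begin{lemma}\label{lem:dec}
\normalfont
For all $x,y\in K$ and $i\in I$,
\begin{align}
&V_\Phi(y,x)=V_f(y,x)+\mu\sum_{j\in I}\theta_j(y,x), \label{dec}\\
&\|\nabla g_i(y)-\nabla g_i(x)\|^2+(\rho_i(y)-\rho_i(x))^2\le\rho_i(x)^2\,\theta_i(y,x). \label{hyp}
\end{align}
\end{lemma}
Proof. Since $\langle\nabla g_i(x),y-x\rangle=r_i(x)-r_i(y)-V_{g_i}(y,x)$, the Bregman divergence of $-\log r_i$ equals $\theta_i$. This proves (\ref{dec}). Let $\tau=\rho_i(y)/\rho_i(x)$, so that $\tau^2=r_i(y)/r_i(x)$. From $\log\tau\le\tau-1$ we get $\tau^2-1-2\log\tau\ge(\tau-1)^2$. Thus
$$\rho_i(x)^2\theta_i(y,x)\ge2LV_{g_i}(y,x)+\rho_i(x)^2(\tau-1)^2,$$
and (\ref{hyp}) follows from (\ref{coco}). \hfill$\Box$

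\subsection{Smoothness outside a Subspace}
For an integer $k\ge1$, let $\pi(k)$ be $k$ minus the largest power of $2$ dividing $k$. In other words, $\pi$ erases the last nonzero binary digit.

\begin{thm}\label{thm:struct}
\normalfont
Let $T\ge1$ and $h=\lfloor\log_2T\rfloor+1$. Let $x_0,\dots,x_T\in K$ satisfy $\sum_i\lambda_i(x_k)\le3$ for every $k$. Suppose that there are numbers $\E_0\ge\dots\ge\E_T\ge0$ with
\begin{align}
V_\Phi(x_j,x_k)\le\E_j-\E_k,\qquad 1\le k\le T,\quad j\in\{k-1,\pi(k)\}. \label{diss}
\end{align}
Then there is a subspace $U$ with $\dim U\le m+12h^3\E_0/\mu$ such that
\begin{align}
\dist\big(\nabla\Phi(x_k)-\nabla\Phi(x_{k-1}),U\big)^2\le128L\,V_\Phi(x_{k-1},x_k),\qquad1\le k\le T. \label{modU}
\end{align}
\end{thm}
Proof. Let $U$ be spanned by the following vectors:
\begin{itemize}
\item[(a)] $\nabla g_i(x_0)$ for all $i\in I$;
\item[(b)] $\nabla g_i(x_k)$ for all pairs $(i,k)$ with $\theta_i(x_{\pi(k)},x_k)>1/(4h^2)$;
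\item[(c)] $\nabla g_i(x_{k-1})$ and $\nabla g_i(x_k)$ for all pairs $(i,k)$ with $\theta_i(x_{k-1},x_k)>1/4$.
\end{itemize}
The intervals $(\pi(k),k]$ have at most $h$ different lengths, and those of the same length are disjoint. So (\ref{diss}) gives
$$\sum_{k=1}^TV_\Phi(x_{\pi(k)},x_k)\le h\E_0,\qquad\sum_{k=1}^TV_\Phi(x_{k-1},x_k)\le\E_0.$$
By (\ref{dec}), there are at most $4h^3\E_0/\mu$ vectors in (b) and at most $8\E_0/\mu$ in (c). This proves the bound on $\dim U$.

Next we show that
\begin{align}
\dist(\nabla g_i(x_k),U)\le\rho_i(x_k),\qquad i\in I,\quad0\le k\le T. \label{near}
\end{align}
Set $k_0=k$ and $k_{j+1}=\pi(k_j)$. Stop at the first $q$ for which $k_q=0$ or $(i,k_q)$ is a pair in (b). Then $q\le h$ and $\nabla g_i(x_{k_q})\in U$. For $j<q$, inequality (\ref{hyp}) yields
$$\|\nabla g_i(x_{k_{j+1}})-\nabla g_i(x_{k_j})\|\le\frac{\rho_i(x_{k_j})}{2h},\qquad
\rho_i(x_{k_{j+1}})\le\Big(1+\frac1{2h}\Big)\rho_i(x_{k_j}).$$
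Summing these bounds, we obtain
$$\dist(\nabla g_i(x_k),U)\le\frac{\rho_i(x_k)}{2h}\sum_{j=0}^{h-1}\Big(1+\frac1{2h}\Big)^j\le(\sqrt e-1)\rho_i(x_k),$$
which implies (\ref{near}).

Now fix $k\ge1$. Write $x=x_k$, $y=x_{k-1}$, $\theta_i=\theta_i(y,x)$ and
\begin{align*}
d_i&:=\lambda_i(y)\nabla g_i(y)-\lambda_i(x)\nabla g_i(x)\\
&\;=\lambda_i(x)\big(\nabla g_i(y)-\nabla g_i(x)\big)+\big(\lambda_i(y)-\lambda_i(x)\big)\nabla g_i(y).
\end{align*}
If $\theta_i>1/4$, then $d_i\in U$ by (c). Otherwise, $\tau=\rho_i(y)/\rho_i(x)$ satisfies $|\tau-1|\le\sqrt{\theta_i}\le1/2$ by (\ref{hyp}), and therefore
$$|\tau^{-2}-1|\,\tau=|1-\tau|(1+\tau^{-1})\le3\sqrt{\theta_i}.$$
Since $\lambda_i(y)=\tau^{-2}\lambda_i(x)$, it follows from (\ref{hyp}) and (\ref{near}) that, in both cases,
$$\dist(d_i,U)\le4\lambda_i(x)\rho_i(x)\sqrt{\theta_i}=4\sqrt{2L\lambda_i(x)\,\mu\theta_i}.$$
We add these bounds to $\|\nabla f(y)-\nabla f(x)\|\le\sqrt{2LV_f(y,x)}$ and apply the Cauchy--Schwarz inequality:
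$$\dist\big(\nabla\Phi(y)-\nabla\Phi(x),U\big)^2\le32L\Big(1+\sum_{i\in I}\lambda_i(x)\Big)\Big(V_f(y,x)+\mu\sum_{i\in I}\theta_i\Big).$$
Together with (\ref{dec}), this proves (\ref{modU}). \hfill$\Box$

\begin{remark}
\normalfont
The constraint gradients along the sequence may span a space of dimension $m(T+1)$. By Lemma \ref{lem:gap}, the case of interest is $\E_0=O(m\mu)$, and then $\dim U=O(mh^3)$. Condition (\ref{diss}) does not mention the individual constraints. It holds with $\E_k=\Phi(x_k)-\Phi^*$ whenever $x_k$ minimizes $\Phi$ over an affine space containing $x_{k-1}$ and $x_{\pi(k)}$.
\end{remark}

\section{Discrete-time Algorithms}
We first prepare three tools: a search in at most four dimensions, a cutting plane scheme, and a variable metric. We then combine them with Theorem \ref{thm:struct}.

\subsection{Auxiliary Lemmas}
Let $S$ be an affine space. We call $x\in S\cap K$ \emph{$\eta$-stationary on $S$} if $|\langle\nabla\Phi(x),d\rangle|\le\eta\|d\|$ for all $d$ parallel to $S$. Suppose that $\bar x\in S$, $m\mu\le1$ and $\eta\le1$. Then (\ref{basic}) with $y=\bar x$ shows that every such point satisfies
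\begin{align}
\sum_{i\in I}\lambda_i(x)\le3,\qquad\mbox{and hence}\qquad r_i(x)\ge\frac\mu3,\quad\|\nabla\Phi(x)\|\le4G. \label{mult}
\end{align}

\begin{lemma}\label{lem:search}
\normalfont
Let $0<\eta\le\mu\le1/m$, and let $S$ be an affine space of dimension at most $4$ containing $\bar x$. An $\eta$-stationary point on $S$ can be found with $O(\log^2(2mLG/\eta))$ calls to the barrier oracle.
\end{lemma}
Proof. We may assume that $\dim S\ge1$. On the convex set $K':=\{x:r_i(x)\ge\mu/12,\ \forall i\in I\}$, the gradient of $\Phi$ is Lipschitz with constant $\hat L=L+m(12L+144G^2/\mu)$. Put $t=\eta/\hat L\le\mu/(144G^2)$. Since the $r_i$ are $G$-Lipschitz on $K$, the ball of radius $t$ around any point with $\min_ir_i\ge\mu/6$ lies in $K'$.

Let $x_S$ minimize $\Phi$ on $S\cap K$, and let $\mathcal B$ be the ball in $S$ with center $x_S$ and radius $t$. By (\ref{mult}), $\mathcal B\subseteq K'$, and so $\Phi\le\Phi(x_S)+\eta t/2$ on $\mathcal B$.

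We claim that every $x\in S\cap K$ with $\Phi(x)\le\Phi(x_S)+\eta t/2$ is $\eta$-stationary on $S$. Indeed, $V_\Phi(x,x_S)\le\eta t/2\le\mu/16$, so Lemma \ref{lem:dec} gives $r_i(x)\ge\frac9{16}r_i(x_S)\ge\mu/6$. For each unit vector $d$ parallel to $S$, we then have
$$-\eta t/2\le\Phi(x+td)-\Phi(x)\le t\langle\nabla\Phi(x),d\rangle+\eta t/2,$$
which proves the claim.

Run the ellipsoid method in $S$ from the unit ball around $\bar x$, and stop when the center $y$ is $\eta$-stationary. At any other center we obtain a vector $v$ with $\langle v,u-y\rangle<0$ for all $u\in\mathcal B$, as follows. If $\|y-\bar x\|>1$, take $v=y-\bar x$. If $y\in K$, the claim allows us to take $v=\nabla\Phi(y)$.

In the remaining case, bisection on $[\bar x,y]$ finds a point $y'\in K$ of this segment within distance $t'=\mu^2/(25G^2)$ of the boundary of $K$. Some $r_i(y')$ is at most $Gt'$, so (\ref{basic}) gives
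$$\langle\nabla\Phi(y'),u-y'\rangle\le G+1-\frac{\mu^2}{12Gt'}<0,\quad\forall u\in K'.$$
The choice $u=\bar x$ shows that $\langle\nabla\Phi(y'),y-y'\rangle\ge0$. Thus $v=\nabla\Phi(y')$ has the required property.

Every ellipsoid contains $\mathcal B$, and each cut reduces the volume by a constant factor. The method therefore stops after $O(\log(1/t))$ cuts, each costing $O(\log(1/t'))$ calls. \hfill$\Box$

\medskip
For the cutting plane scheme, fix a point $z^0$, a radius $R\in(0,1]$ and an integer $w\ge1$. Let $\nu$ be the Gaussian measure with mean $z^0$ and covariance $(R^2/w)\,\mathrm{Id}$. Starting from $C_0=\R^n$, define
\begin{align}
z_k=\frac1{\nu(C_{k-1})}\int_{C_{k-1}}y\,d\nu(y),\qquad C_k=\{y\in C_{k-1}:\langle v_k,y-z_k\rangle\le0\}, \label{cut}
\end{align}
where the vector $v_k$ may be chosen after $z_k$ is known.

\begin{lemma}\label{lem:cut}
\normalfont
We always have $\|z_k-z^0\|\le\sqrt{2k/w}$. Moreover, let $0<\gamma\le M$ and $\|u-z^0\|\le R$, and let $W$ be a subspace with $\dim W\le w$. Suppose that, for $1\le k\le T$,
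$$\langle v_k,z_k-u\rangle\ge\gamma,\qquad\|v_k\|\le M,\qquad\dist(v_k,W)^2\le\frac{w\gamma^2}{8R^2\log(4T)}.$$
Then $T<3w\log(10M/\gamma)$.
\end{lemma}
Proof. We may take $z^0=0$. Lemma \ref{lem:grun} gives $\nu(C_{k-1})\ge e^{-k}$. By Jensen's inequality, for every $a\in\R^n$,
$$\langle a,z_k\rangle\le\log\Big(e^k\int e^{\langle a,y\rangle}d\nu(y)\Big)\le k+\frac{\|a\|^2}{2w}.$$
The choice $a=wz_k$ proves the first assertion.

For the second, each $v_k$ is nonzero, so Lemma \ref{lem:grun} gives $\nu(C_T)\le(1-1/e)^T<e^{-T/3}$. On the other hand, $C_T$ contains $u+Q$, where
$$Q=\{y:|\langle v_k,y\rangle|\le\gamma,\ 1\le k\le T\}.$$
Since $Q$ is symmetric,
$$\nu(u+Q)=e^{-w\|u\|^2/(2R^2)}\int_Q\cosh\frac{w\langle u,y\rangle}{R^2}\,d\nu(y)\ge e^{-w/2}\nu(Q).$$

Let $P$ be the orthogonal projection onto $W^\perp$. The set $Q$ contains the intersection of two independent events. The first is that all coordinates of $y$ in an orthonormal basis of $W$ have modulus at most $\gamma/(2M\sqrt w)$. Its probability is at least $(\gamma/(3M))^w$, because $R\le1$ and the standard normal density exceeds $1/3$ on $[-1/2,1/2]$. The second is that $|\langle Pv_k,y\rangle|\le\gamma/2$ for all $k$. By the Gaussian tail bound, its probability is at least $1-2Te^{-\log(4T)}=1/2$. Consequently,
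$$e^{-T/3}>\frac12e^{-w/2}\Big(\frac{\gamma}{3M}\Big)^w\ge\Big(\frac\gamma{10M}\Big)^w,$$
and the result follows. \hfill$\Box$

\medskip
Theorem \ref{thm:struct} controls differences of gradients, whereas Lemma \ref{lem:cut} concerns the gradients themselves. The next lemma passes from one to the other.

\begin{lemma}\label{lem:metric}
\normalfont
Let $v_0,\dots,v_T$ have norm at most $M$, and let $\beta>0$. Define
$$y_k=v_k-v_{k-1},\qquad H_k=\beta^2\,\mathrm{Id}+\sum_{j=1}^ky_jy_j^\top,\qquad p_k=H_{k-1}^{-1}v_{k-1},$$
and suppose that $|\langle v_k,p_k\rangle|\le\beta\|p_k\|$ for $1\le k\le T$. Then there is a subspace $W$ such that $\dist(v_k,W)^2\le8\beta^2$ for all $k$ and, for every subspace $U$,
$$\dim W\le1+3\dim U\cdot\log\Big(1+\frac{4TM^2}{\beta^2}\Big)+\frac3{\beta^2}\sum_{k=1}^T\dist(y_k,U)^2.$$
\end{lemma}
Proof. Let
$$\Lambda:=\log\det(H_T/\beta^2)=\sum_{k=1}^T\log\big(1+\|y_k\|_{H_{k-1}^{-1}}^2\big).$$
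Apply Fischer's determinant inequality to the splitting $U\oplus U^\perp$, and use $\log\det(\mathrm{Id}+A)\le\operatorname{tr}A$ on the second block. This gives
$$\Lambda\le\dim U\cdot\log\Big(1+\frac{4TM^2}{\beta^2}\Big)+\frac1{\beta^2}\sum_{k=1}^T\dist(y_k,U)^2.$$

Call $k$ exceptional if $\|y_k\|_{H_{k-1}^{-1}}>1$. Let $W$ be spanned by $v_T$, by the vectors $v_{k-1}$ with $k$ exceptional, and by the eigenspaces of $H_T$ with eigenvalue larger than $2\beta^2$. Each of the last two groups contributes at most $\Lambda/\log2$ dimensions. Hence $\dim W\le1+3\Lambda$.

Let $k$ be not exceptional, and put $a=\|v_{k-1}\|_{H_{k-1}^{-1}}$. Since $\beta\|p_k\|\le a$, we have
$$a^2=\langle v_k,p_k\rangle-\langle y_k,p_k\rangle\le2a .$$
Therefore $\dist(v_{k-1},W)^2\le2\beta^2\|v_{k-1}\|_{H_T^{-1}}^2\le2\beta^2a^2\le8\beta^2$. \hfill$\Box$

\subsection{The Accelerated Barrier Method}
Algorithm 1 reduces the gap of one barrier problem from $\Delta$ to $\delta=m\mu$. Given $\delta$, $\Delta$ and a radius $R\in(0,1]$, its parameters are
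\begin{equation}\label{par}
\begin{aligned}
&\mu=\frac\delta m,\qquad w=\Big\lceil C\Big(\frac{m\Delta}{\delta}\,\ell^4+\frac{R\sqrt{L\Delta\ell}}{\delta}\Big)\Big\rceil,\qquad T=\Big\lceil3w\log\frac{80G}\delta\Big\rceil,\\
&\beta^2=\frac{w\delta^2}{256R^2\log(4T)},\qquad\eta=\min\Big\{\beta,\frac\mu{6T}\Big\},
\end{aligned}
\end{equation}
where $C\ge1$ is a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{Accelerated Barrier Method (ABM)}
\begin{algorithmic}
\STATE \textbf{Initialization:} Given $z^0\in K$, $\delta$, $\Delta$ and $R$, set the parameters by (\ref{par}). Find an $\eta$-stationary point $x_0$ on $\aff\{\bar x,z^0\}$. Set $v_0=\nabla\Phi(x_0)$, $H_0=\beta^2\,\mathrm{Id}$, $C_0=\R^n$.
\STATE \textbf{For} $k=1,\dots,T$ \textbf{do}
\STATE \quad\textbf{Step 1:} Compute $z_k$ by (\ref{cut}), and set $p_k=H_{k-1}^{-1}v_{k-1}$.
\STATE \quad\textbf{Step 2:} Find an $\eta$-stationary point $x_k$ on
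\STATE \qquad\qquad\qquad $S_k=\aff\{\bar x,\;x_{k-1},\;x_{\pi(k)},\;x_{k-1}-p_k,\;z_k\}$.
\STATE \quad\textbf{Step 3:} Set $v_k=\nabla\Phi(x_k)$ and $H_k=H_{k-1}+(v_k-v_{k-1})(v_k-v_{k-1})^\top$.
\STATE \quad\textbf{Step 4:} Define $C_k$ by (\ref{cut}).
\STATE \textbf{end}
\STATE \textbf{Return} the point among $x_1,\dots,x_T$ with the least value of $\Phi$.
\end{algorithmic}
\end{algorithm}

Each point in Step 2 has its own purpose. The point $\bar x$ bounds the multipliers, and the two earlier iterates give (\ref{diss}). The direction $p_k$ is needed for Lemma \ref{lem:metric}, and $z_k$ makes $v_k$ a valid cut.

\begin{proposition}\label{pro:stage}
\normalfont
Let $\eps/8\le\delta\le1$ and $\delta\le\Delta\le5\ell\delta$, and let $\hat x$ minimize $\Phi=\Phi_{\delta/m}$. Suppose that $\Phi(z^0)-\Phi^*\le\Delta$ and $\|z^0-\hat x\|\le R$. Then Algorithm 1 returns $x\in K$ with $\Phi(x)-\Phi^*\le\delta$ after $O(w\ell^3)$ calls to the barrier oracle.
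\end{proposition}
Proof. Let $h=\lfloor\log_2T\rfloor+1$. By (\ref{par}),
\begin{align}
h+\log(4T)+\log\Big(1+\frac{64TG^2}{\beta^2}\Big)+\log\frac1\eta=O(\ell+\log C). \label{logs}
\end{align}
Since $\dim S_k\le4$ and $T=O(w\ell)$, the number of calls follows from Lemma \ref{lem:search}. By (\ref{mult}), every iterate satisfies $\sum_i\lambda_i(x_k)\le3$ and $\|v_k\|\le M:=4G$.

Consider the discrete-time Lyapunov function
$$\E_k=\Phi(x_k)-\Phi^*+(T-k)\eta\ge0.$$
For $j\in\{k-1,\pi(k)\}$, the point $x_j$ lies in $S_k$ and $\|x_j-x_k\|\le1$. Hence
$$0\le V_\Phi(x_j,x_k)\le\Phi(x_j)-\Phi(x_k)+\eta\le\E_j-\E_k.$$
In the same way $\Phi(x_0)\le\Phi(z^0)+\eta$, so that $\E_0\le\Delta+(T+1)\eta\le2\Delta$. Theorem \ref{thm:struct} now provides a subspace $U$ with
$$\dim U\le25h^3\frac{m\Delta}\delta,\qquad\sum_{k=1}^T\dist(v_k-v_{k-1},U)^2\le256L\Delta.$$

The vector $p_k$ is parallel to $S_k$ and $\eta\le\beta$, so Lemma \ref{lem:metric} applies. It yields a subspace $W$ with
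$$\dist(v_k,W)^2\le8\beta^2=\frac{w(\delta/2)^2}{8R^2\log(4T)}$$
for all $k$. By (\ref{par}) and (\ref{logs}), there are absolute constants $c_1$ and $c_2$, independent of $C$, such that
$$\dim W\le c_1\frac{m\Delta}\delta(\ell+\log C)^4+c_1\frac{L\Delta R^2(\ell+\log C)}{w\delta^2}\le c_2\frac{(1+\log C)^4}{C}\,w.$$
We fix $C$ so large that the right-hand side is at most $w$.

Suppose that $\Phi(x_k)-\Phi^*>\delta$ for all $1\le k\le T$. By Lemma \ref{lem:cut}, $\|z_k-x_k\|\le\sqrt{2T}+1\le3T$. Since $z_k\in S_k$ and $\Phi$ is convex,
$$\langle v_k,z_k-\hat x\rangle=\langle v_k,z_k-x_k\rangle+\langle v_k,x_k-\hat x\rangle\ge-3T\eta+\delta\ge\frac\delta2.$$
Lemma \ref{lem:cut} with $u=\hat x$ and $\gamma=\delta/2$ gives $T<3w\log(80G/\delta)$. This contradicts (\ref{par}). \hfill$\Box$

\medskip
We now halve the barrier weight repeatedly. Let $\delta_j=2^{-j}$, and let $J$ be the least integer with $4\delta_J\le\eps$. Put $\Delta_0=1+\log(1+G)$ and $\Delta_j=5\delta_j$ for $j\ge1$. For $j=0,\dots,J$, run Algorithm 1 with $(\delta_j,\Delta_j,R_j)$. The first run starts from $z^0=\bar x$, and each later run starts from the preceding output.

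\begin{thm}\label{thm:main}
\normalfont
Let Assumption \ref{a:1} hold. With $R_j=1$, the above method returns a strictly feasible $\eps$-solution of (\ref{P}) after
$$O\Big(m\,\ell^8+\ell^4\sqrt{L/\eps}\Big)$$
calls to the barrier oracle. In addition, if $f$ is $m_f$-strongly convex and $R_j=\min\{1,\sqrt{2\Delta_j/m_f}\}$, then it returns a strictly feasible $\eps$-solution $x$ after
$$O\Big(m\,\ell^8+\ell^5\sqrt{L/m_f}\Big)$$
calls, and $\|x-x^*\|\le\sqrt{2\eps/m_f}$.
\end{thm}
Proof. We have $\delta_J>\eps/8$ and $1\le\Delta_0\le\ell$. We argue by induction on $j$. By Lemma \ref{lem:gap}, the $j$-th run starts with gap at most $\Delta_j$. Its starting point is within distance $R_j$ of the barrier minimizer, because the diameter of $K$ is at most $1$ and $\Phi$ inherits any strong convexity of $f$. By Proposition \ref{pro:stage}, the run ends with gap at most $\delta_j$. Lemma \ref{lem:gap} then shows that the last output satisfies $f(x)-f^*\le4\delta_J\le\eps$.

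The total number of calls is
$$O\Big(m\ell^7\sum_{j=0}^J\frac{\Delta_j}{\delta_j}+\ell^{7/2}\sum_{j=0}^J\frac{R_j\sqrt{L\Delta_j}}{\delta_j}\Big).$$
The first sum is $O(\ell)$. If $R_j=1$, the second sum is $O(\sqrt{L\ell}+\sqrt{L/\eps})=O(\sqrt{L\ell/\eps})$. In the strongly convex case, it is at most $\sqrt{2L/m_f}$ times the first sum. Finally, in that case $\frac{m_f}2\|x-x^*\|^2\le f(x)-f^*$ for every feasible $x$. \hfill$\Box$

\begin{remark}
\normalfont
Up to logarithms, Theorem \ref{thm:main} gives an error $O(L/k^2)$ for every budget of $k\gtrsim m$ barrier evaluations. It needs no second derivatives, strict complementarity or linear independence of the active gradients. All iterates $x_k$ are strictly feasible, although trial points in Step 2 may receive the answer $+\infty$.
\end{remark}

\begin{remark}
\normalfont
The centroids (\ref{cut}) require no oracle calls, but they are expensive to compute exactly. Each is a log-concave integral over the span of the previous cuts, and random walks are the standard tool for approximating such integrals \cite{BeV,LV}. We do not analyze this implementation, and we have not optimized the powers of $\ell$.
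\end{remark}

\subsection{Acceleration without the Barrier}
To measure what the barrier contributes, we now determine what can be done with an exact penalty. We call a convex function $F:\R^n\to\R$ an \emph{$(m,L)$-ravine function} if for every $a\in\R^n$ there is a subspace $U_a$ of dimension at most $m$ such that
\begin{align}
F(a+d)\le F(a)+\frac L2\|d\|^2,\quad\forall d\in U_a^\perp. \label{ravine}
\end{align}
For example, a maximum of $m$ convex functions with $L$-Lipschitz gradients has this property, with $U_a$ spanned by their gradients at $a$. The subspaces are not known to the method.

\begin{thm}\label{thm:ravine}
\normalfont
Let $F$ be an $(m,L)$-ravine function with a minimizer $u$ such that $\|u-\bar x\|\le1$ and $F(\bar x)-F(u)\le1$. Suppose that its subgradients at any $x$ have norm at most $G(1+\|x-\bar x\|)$. Then a deterministic method finds $x$ with $F(x)-F(u)\le\eps$ from
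$$O\Big(m\,\ell^4+\ell^3\sqrt{mL/\eps}\Big)$$
evaluations of $F$ and of an arbitrary subgradient.
\end{thm}
Proof. We describe a stage that starts from a point $a$ with $F(a)-F(u)\le\Delta$, where $\eps\le\Delta\le1$, and halves this bound. The first stage starts from $\bar x$. For a large absolute constant $C'$, put
$$q=\lceil C'\ell\rceil,\quad B=\Big\lceil\sqrt{\frac L{m\Delta}}\Big\rceil,\quad w=mBq,\quad T=wq,\quad\eta=\frac\Delta{4B}.$$
We use (\ref{cut}) with $z^0=\bar x$ and $R=1$. All points below are convex combinations of $\bar x$ and centroids. By Lemma \ref{lem:cut}, their subgradients have norm at most $M:=G(1+\sqrt{2q})$.

At step $k\le T$, we find $x_k\in[a,z_k]$ and an affine function $A_k\le F$, with gradient $v_k$ of norm at most $M$, such that
\begin{align}
A_k\ge F(x_k)-\eta\quad\mbox{on }[a,z_k]. \label{minor}
\end{align}
If the linearization of $F$ at one endpoint is nondecreasing towards the other, we take that endpoint and that linearization. Otherwise, $O(\ell)$ bisection steps give two points at distance at most $\eta/(2M)$, one with a nonpositive and one with a nonnegative slope along the segment. Some convex combination $A_k$ of their linearizations is constant on the segment, and (\ref{minor}) holds with either point as $x_k$. We then cut with $v_k$. If $F(x_k)<F(a)-\Delta/B$, we also replace $a$ by $x_k$.

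The point $a$ takes at most $B+1$ values during the stage. Let $W$ be the sum of the corresponding subspaces $U_a$, so that $\dim W\le m(B+1)\le w$. Whether or not $a$ is replaced at step $k$, its value after that step satisfies $A_k(a)\ge F(a)-\Delta/B-\eta$. Let $P$ be the orthogonal projection onto $U_a^\perp$. Taking $d=Pv_k/L$ in (\ref{ravine}) and using $A_k\le F$, we get
$$\dist(v_k,W)^2\le\|Pv_k\|^2\le2L\big(F(a)-A_k(a)\big)\le\frac{3L\Delta}B.$$

Let $\gamma=\Delta/4$. For $C'$ large enough, $q\ge384\log(4T)$ and $q\ge3\log(10M/\gamma)$. Since $mB^2\Delta\ge L$, the first of these gives $3L\Delta/B\le w\gamma^2/(8\log(4T))$. If $F(x_k)-F(u)>\Delta/2$ for all $k\le T$, then
$$\langle v_k,z_k-u\rangle=A_k(z_k)-A_k(u)\ge F(x_k)-\eta-F(u)\ge\gamma,$$
and Lemma \ref{lem:cut} yields $T<wq$, a contradiction. Thus the best $x_k$ has gap at most $\Delta/2$. The stage costs $O(T\ell)=O((m+\sqrt{mL/\Delta})\ell^3)$ evaluations. Summing over $\Delta=1,\frac12,\frac14,\dots$, as long as $\Delta>\eps$, gives the result. \hfill$\Box$

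\begin{cor}\label{cor:single}
\normalfont
Under Assumption \ref{a:1}, an $\eps$-solution of (\ref{P}) can be found with $O(m\ell^4+\ell^3\sqrt{mL/\eps})$ calls to the single-constraint oracle.
\end{cor}
Proof. Let $t(x)=\max\{0,g_1(x),\dots,g_m(x)\}$ and $F=f+t$. For any $x$, the point $x'=(x+t(x)\bar x)/(1+t(x))$ is feasible, and
$$0\le f(x')-f^*\le\frac{F(x)-f^*}{1+t(x)}.$$
So $x^*$ minimizes $F$, and every $\eps$-minimizer of $F$ yields an $\eps$-solution. Moreover, $F$ is an $(m+1,2L)$-ravine function whose subgradients are bounded by $2GL(1+\|x-\bar x\|)$. One oracle call gives its value and a subgradient, so Theorem \ref{thm:ravine} applies. \hfill$\Box$

\section{Lower Complexity Bounds}
In this section we show that the convex bounds of Theorem \ref{thm:main} and Corollary \ref{cor:single} are optimal up to powers of $\ell$. We use the resisting oracle of Nemirovski and Yudin \cite{NY}. The instances adapt the chains of differences in \cite{N04,KS}, the smoothed maxima in \cite{GN}, and the parallel chains in \cite{WS}.

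\begin{thm}\label{thm:lower}
\normalfont
Let $m\ge2$, $L\ge8$, $0<\eps\le1/48$ and $G\ge6m^{3/2}+\sqrt L+8$, and let $n$ be sufficiently large. Consider a deterministic method that returns an $\eps$-solution of every problem satisfying Assumption \ref{a:1}. In the worst case, it needs
\begin{itemize}
\item[(i)] at least $\max\{m-1,\frac1{64}\sqrt{L/\eps}\}$ calls if it uses the barrier oracle;
\item[(ii)] at least $\max\{m-1,\frac1{64}\sqrt{(m-1)L/\eps}\}$ calls if it uses the single-constraint oracle.
\end{itemize}
Assertion (i) remains true if, at each call, the method may replace all $r_i$ by $s+r_i$ with a slack $s\ge0$ of its choice.
\end{thm}
Proof. In all instances, $\bar x=0$ and $f(x)=\xi_0:=\langle u_0,x\rangle$ for a fixed unit vector $u_0$. Every constraint not specified below, and in particular $g_m$, equals $4\|x\|^2-1$. Thus the diameter is at most $1$ and $f(\bar x)-f^*\le1/2$.

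The other constraints involve $N$ hidden orthonormal vectors orthogonal to $u_0$. A hidden vector is fixed only when it is revealed, and it is then chosen orthogonal to all queries so far, including the current one. Those still hidden at the end are chosen orthogonal to all queries and to the output. If the method makes fewer than $N$ calls, this is possible for $n\ge2N+1$. We shall check that each answer depends only on revealed vectors and reveals at most one new vector. The answers are then consistent with the final instance.

\medskip
\emph{First instance.} Let $N=m-1$, $\xi_i=\langle u_i,x\rangle$ for $1\le i\le N$, and $\xi_{N+1}=0$. Define
$$g_i(x)=4N^{3/2}(\xi_i-\xi_{i+1})-8\xi_0-1,\qquad1\le i\le N.$$
Assumption \ref{a:1} holds. We reveal $u_k$ at the $k$-th call. At that query $\xi_k=\dots=\xi_N=0$, so $g_k,\dots,g_N$ have the same value and hence the same barrier multiplier, for any $\mu$ and $s$. The sum of their gradients telescopes to a combination of $u_0$ and $u_k$. Thus the answer depends only on $u_0,\dots,u_k$.

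After fewer than $N$ calls, the output has $\xi_N=0$, and $g_N\le0$ forces $\xi_0\ge-1/8$. However, the point
$$-\frac14u_0-\sum_{i=1}^N\frac{N+1-i}{4N^{3/2}}u_i$$
is feasible, so $f^*\le-1/4$. Hence $m-1$ barrier calls are necessary.

\medskip
\emph{Second instance.} Let $1\le q\le m-1$ and
$$J=\max\Big\{1,\Big\lfloor\sqrt{\frac L{1024q\eps}}\Big\rfloor\Big\},\qquad N=qJ,\qquad a=128\eps\sqrt N,\qquad\kappa=\frac{16\eps}J.$$
For $1\le i\le q$ and $1\le j\le J$, write $\xi_{ij}=\langle u_{ij},x\rangle$. Define $g_i=\varphi_i-8\xi_0-1$, where
$$\varphi_i(x)=\max\Big\{\sum_{j=1}^Jp_j(a\xi_{ij}-j\kappa)-\frac\kappa2\|p\|^2:\ p\ge0,\ \sum_{j=1}^Jp_j=1\Big\}.$$
Then $\varphi_i$ is convex, $\varphi_i(0)\le0$, and $\nabla\varphi_i=a\sum_jp_ju_{ij}$ for the maximizer $p$. If $J=1$, then $\varphi_i$ is affine and $a\le3\sqrt m$. If $J>1$, then $\nabla\varphi_i$ is Lipschitz with constant $a^2/\kappa=1024q\eps J^2\le L$, and $a\le\sqrt L$. So Assumption \ref{a:1} holds.

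Suppose that $\xi_{ij}=0$ for all $j\ge j_0$. Then the maximizer has $p_j=0$ for $j>j_0$. Otherwise, moving the mass $p_j$ to the index $j_0$ would increase the expression by at least $\kappa p_j(1-p_{j_0})>0$. We may therefore reveal the vectors $u_{i1},u_{i2},\dots$ in order. The value of $\varphi_i$ at a query depends on no hidden vector, and its gradient requires only the first hidden vector of the $i$-th chain. A single-constraint call thus reveals at most one vector. If $q=1$, the same is true of a barrier call with any $\mu$ and $s$.

After fewer than $N$ calls, some $u_{iJ}$ is still hidden. At the output we then have $\varphi_i\ge-J\kappa-\kappa$, and feasibility forces
$$8\xi_0\ge-1-16\eps-\kappa.$$
On the other hand, consider the point in the span of $u_0$ and the $u_{ij}$ with all $\xi_{ij}=-1/(4\sqrt N)$ and $8\xi_0=-1-32\eps-\kappa$. Its squared norm is at most $1/8$, and $\varphi_i\le-32\eps-\kappa$ there for all $i$. It is therefore feasible, and the output has error at least $2\eps$.

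Hence at least $N\ge\max\{q,\frac1{64}\sqrt{qL/\eps}\}$ calls are necessary. The choice $q=1$, together with the first instance, proves (i). The choice $q=m-1$ proves (ii). \hfill$\Box$

\begin{remark}
\normalfont
When $L/\eps\ge m^2$, the two complexities are $\tilde\Theta(\sqrt{L/\eps})$ and $\tilde\Theta(\sqrt{mL/\eps})$. In this range, a problem given through its barrier is, up to logarithms, as easy as an unconstrained smooth problem. Every deterministic method that uses one constraint gradient per call is slower by a factor of about $\sqrt m$, even though it sees all the constraint values.
\end{remark}

\section{Conclusions}
We studied smooth convex problems with $m$ inequality constraints that are accessible only through their logarithmic barrier function. We showed that the Bregman divergence of this function confines its stiffness to a subspace of dimension $\tilde O(m)$ along suitable descent sequences. From this we obtained a strictly feasible accelerated method with complexity $\tilde O(m+\sqrt{L/\eps})$, together with a matching lower bound. We also determined the complexity $\tilde\Theta(m+\sqrt{mL/\eps})$ of methods that use one constraint gradient at a time. These results concern the oracle calls of deterministic methods. It remains to remove the logarithmic factors and to reach the same bounds with iterations as cheap as those of an explicit discretization.

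\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

\end{document}
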